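# THE SIZE OF HYPOTHESES IN LEARNING SIMPLE DETERMINISTIC FINITE-MEMORY AUTOMATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sakamoto (1998) gave an algorithm that learns simple deterministic finite-memory automata via membership and equivalence queries, but its output can be much larger than the target. We study how small the output can be made. For every fixed $k$, we give a polynomial-time learner that, for a target with $k$ windows and $s$ states, returns an automaton with at most $k$ windows and at most $(k-1)!\,s$ states. For $k\ge3$, unless P = NP, this factor cannot be lowered to $(k-1)!/2-\epsilon$. Assuming also the Unique Games Conjecture, it cannot be lowered to $(k-1)!-\epsilon$. These lower bounds apply to polynomial-time learners whose hypotheses have a bounded number of windows and a number of states polynomial in $s$. The same upper and lower bounds hold for minimizing the states of a given $k$-window automaton. For minimization, the lower bounds persist with arbitrarily many windows if size is counted in transitions.

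## 1. Introduction

Angluin's (1987) algorithm identifies a regular language in polynomial time, and the deterministic finite automaton (DFA) it returns is the smallest possible. Kaminski and Francez (1994) extended finite automata to infinite alphabets by adding *windows* that store input symbols. Sakamoto (1998) opened the study of query learning for these machines. He considered the *simple* deterministic finite-memory automata (simple DFMAs), whose windows are initially blank. One of his motives was that such an automaton describes DFAs over large alphabets compactly. His algorithm, however, learns a DFA over the symbols seen so far and converts it to an automaton with equally many states and one window per symbol. Compactness is therefore lost.

Later work recovered minimality in other models. Benedikt, Ley and Puppis (2010) and Cassel et al. (2011) obtained canonical register automata, and Moerman et al. (2017) learned minimal nominal automata. Balachander et al. (2025) let transitions permute the registers and placed minimization, with unboundedly many registers, between graph isomorphism and NP. Li, Tang and Yen (2026) noted that states and registers can be traded against each other in automata that are not well-typed. In the model of Kaminski and Francez, a stored symbol cannot be moved. For this model, nonemptiness and inequivalence are NP-complete when the number of windows is part of the input (Sakamoto and Ikeda (2000), Murawski, Ramsay and Tzevelekos (2015)). Both problems become easy when that number is fixed. We know of no earlier bounds on the approximability of minimization for a fixed number of windows.

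In this paper, we obtain such bounds. For every fixed $k$, a factor $(k-1)!$ in the number of states is achievable in polynomial time, both for minimization and for learning (Theorems 3.4 and 3.5). For $k\ge3$, it is NP-hard to achieve $(k-1)!/2-\epsilon$ in minimization, and under the Unique Games Conjecture it is NP-hard to achieve $(k-1)!-\epsilon$ (Theorem 4.5). The hardness carries over to learners whose hypotheses have boundedly many windows and polynomially many states (Theorem 4.7). OpenAI (2026) has released a proof of the conjecture. Granting it, the threshold is exactly $(k-1)!$, and only P $\ne$ NP remains as an assumption.

The factor comes from the blank windows. The first input symbol always enters the same window, but the automaton may choose the order in which it fills the other $k-1$. We show that this choice is essentially its only freedom, and that choosing well is hard. The hardness proof adapts the subcube test of Bansal and Khot (2009), extended to larger domains by Svensson (2013), to the group of these orders.

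Section 2 collects definitions and the results we quote. Section 3 proves the upper bound, and Section 4 proves the lower bound. Section 5 lists open problems.

## 2. Preliminaries

Let $\Omega=\{a_1,a_2,\ldots\}$ be an infinite alphabet, $\Sigma_n=\{a_1,\ldots,a_n\}$ and $[n]=\{1,\ldots,n\}$. The blank $\sharp$ is not in $\Omega$. An *assignment* is a string over $\Omega\cup\{\sharp\}$ in which no symbol of $\Omega$ occurs twice.

DEFINITION 2.1. (Kaminski and Francez (1994), Sakamoto (1998)) A *DFMA* with $k\ge1$ windows is a tuple $A=\langle Q,q_0,\mathbf u,\varrho,\delta,F\rangle$. Here $Q$ is a finite set of states, $q_0\in Q$, $F\subseteq Q$, $\mathbf u$ is an assignment of length $k$, and $\varrho:Q\to[k]$ and $\delta:Q\times[k]\to Q$ are total functions. A *configuration* is a pair $(p,\mathbf v)$ of a state and an assignment of length $k$. On reading $a$, it changes as follows.

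- If $a=\mathbf v[i]$, the state becomes $\delta(p,i)$.
- Otherwise $a$ is written into window $\varrho(p)$, and the state becomes $\delta(p,\varrho(p))$.

The automaton is *simple* if $\mathbf u=\sharp^k$. Its *size* is $k|Q|$, the number of its transitions.

We write $c\cdot w$ for the configuration reached from $c$ by $w$, and $L(c)$ for the set of strings leading from $c$ to a state in $F$. We put $L(A)=L(q_0,\mathbf u)$. An automaton is *consistent* with a language over $\Sigma$ if the two agree on $\Sigma^*$.

Permutations $\pi$ of $\Omega$ act on strings and configurations, and $L(\pi c)=\pi L(c)$. In particular, the language of a simple DFMA is closed under permutations. We denote by $(a\ b)$ the transposition of $a$ and $b$.

LEMMA 2.2. *Let $c$ and $c'$ be configurations, possibly of different DFMAs.*

(a) *Replacing by blanks some symbols of $c$ that do not occur in $w$ does not affect whether $w$ is accepted.*

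(b) *If $c$ and $c'$ hold the same symbols and $L(c)=L(c')$, then equality persists when the same symbols are blanked in both.*

(c) *Suppose that $c=(p,\mathbf v)$ does not hold $b$, and that it either holds $a$ in window $\varrho(p)$ or does not hold $a$. Then $L(c\cdot b)=(a\ b)L(c\cdot a)$.*

(d) *Let $c$ and $c'$ have at most $k$ windows each and hold only symbols of $\Sigma=\Sigma_{2k+1}$. Any $w\in L(c)\triangle L(c')$ can be turned into a string of the same length in $(L(c)\triangle L(c'))\cap\Sigma^*$ by $O(k|w|)$ membership tests.*

PROOF. (a) The two computations use the same window at every step.

(b) Given $w$, choose $\pi$ that fixes the retained symbols and sends the blanked ones outside $w$. Apply (a) to $\pi c$ and $\pi c'$.

(c) In both cases $c\cdot b=(a\ b)(c\cdot a)$.

(d) Write $w=xby$ with $x\in\Sigma^*$ and $b\notin\Sigma$. Some $b'\in\Sigma$ is held by neither $c\cdot x$ nor $c'\cdot x$. The transposition $(b\ b')$ fixes both configurations, so $xb'y'$ with $y'=(b\ b')y$ is also in the symmetric difference. Try all $b'\in\Sigma$ and repeat. □

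Over $\Sigma_{2k+1}$, the configurations form a DFA with at most $|Q|(2k+2)^k$ states. Hence, for fixed $k$, we can decide $L(c)=L(c')$ in polynomial time, and find a string of polynomial length in the difference if there is one.

We do not use Theorem 3.13 of Sakamoto (1998), which asserts that $k$ symbols suffice for this comparison, because it fails as stated. The languages $\{aba\mid a\ne b\}$ and $\{abc\mid a\ne b,\ b\ne c\}$ both have simple DFMAs with two windows, and they agree over two symbols.

A learner knows $k$ and asks membership and equivalence queries about the language of a target with at most $k$ windows and $s$ states. Its hypotheses are simple DFMAs. It is *polynomial-time* if it is deterministic and, at every moment, has used time polynomial in $s$ and the length of the longest counterexample received so far. Since it sees only the language, its guarantees hold for every such target accepting that language.

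We quote two further results. A *$d$-to-1 game* consists of a bipartite multigraph $(U,V,E)$ and, for each edge $e$, a map $\theta_e:[dR]\to[R]$ under which every value has exactly $d$ preimages. A labeling assigns elements of $[dR]$ to $U$ and elements of $[R]$ to $V$. It satisfies $e=(u,v)$ if $\theta_e$ maps the label of $u$ to that of $v$. The *value* of the game is the largest fraction of edges satisfied by a labeling. Consider the following statement.

$\mathrm G(d)$: *For every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish $d$-to-1 games of value at least $1-\eta$ from those of value at most $\eta$.*

Statement $\mathrm G(1)$ is the Unique Games Conjecture of Khot (2002), and it is Theorem 1.1 in the preprint of OpenAI (2026).

THEOREM 2.3. (Dinur et al. (2018), Khot, Minzer and Safra (2023); see Karthik and Minzer (2026) for the unweighted form) *Statement $\mathrm G(2)$ holds.*

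Let $X$ be a finite set with the uniform distribution. For $\varphi:X^R\to[0,1]$, let $\varphi=\sum_{S\subseteq[R]}\varphi^S$ be its orthogonal decomposition, and put
$$I_i^{\le\Delta}(\varphi)=\sum_{S\ni i,\ |S|\le\Delta}\|\varphi^S\|_2^2 .$$
These *influences* are convex in $\varphi$, each is at most $1$, and their sum over $i$ is at most $\Delta$. If coordinates are grouped into blocks of $d$, then $I^{\le\Delta}$ of a block is at most the sum of $I^{\le d\Delta}$ over its members (Dinur, Mossel and Regev (2009), Claim 2.7). The next statement is the consequence of their Theorem 3.1 that we need.

THEOREM 2.4. (Dinur, Mossel and Regev (2009)) *Let $T$ be a symmetric, irreducible and aperiodic Markov operator on a finite set $X$, and let $\gamma>0$. There are $\tau>0$ and $\Delta$ such that the following holds for all $R$. If $f,g:X^R\to[0,1]$ have means at least $\gamma$ and $\langle g,T^{\otimes R}f\rangle=0$, then some $i$ satisfies $I_i^{\le\Delta}(f)\ge\tau$ and $I_i^{\le\Delta}(g)\ge\tau$.*

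## 3. Learnability within the factor $(k-1)!$

The procedure $\mathcal{COMP}$ compresses a given automaton, and the algorithm $\mathcal{LEARN}$ supplies its input. Throughout, $k$ is fixed.

### 3.1. The procedure $\mathcal{COMP}$ and its correctness

The input is a simple DFMA $B$ with at most $k$ windows. Put $L=L(B)$ and $w^{-1}L=\{y\mid wy\in L\}$.

DEFINITION 3.1. The empty string is *canonical* of *level* $0$. If $w$ is canonical of level $j$, so are $wa_1,\ldots,wa_j$. An index $i\le j$ is *free* after $w$ if
$$(wa_{j+1})^{-1}L=(a_i\ a_{j+1})\big((wa_i)^{-1}L\big).$$
If no index is free after $w$, then $wa_{j+1}$ is canonical of level $j+1$.

These notions depend only on $L$. They single out strings on which no automaton for $L$ can overwrite a symbol.

LEMMA 3.2. *Let $A$ be any simple DFMA accepting $L$, and let $w$ be canonical of level $j$. After reading $w$, the automaton $A$ holds exactly $a_1,\ldots,a_j$. If $j\ge1$, then $a_1$ is in window $\varrho(q_0)$.*

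PROOF. We use induction on $|w|$. Appending $a_i$ with $i\le j$ does not change the assignment. Suppose that $wa_{j+1}$ is canonical and that $A$ is in state $p$ after $w$. If window $\varrho(p)$ held some $a_i$, then $i$ would be free by Lemma 2.2(c). So that window is blank, and nothing is overwritten. □

A *node* is a configuration of $B$ reached by a canonical string. Its level is the number of symbols it holds, and it determines the free indices. There are at most $3\cdot k!$ nodes per state of $B$, and a search from the initial configuration $c_0$ finds them in polynomial time.

Let $c|_j$ be the node $c$ with $a_{j+1},a_{j+2},\ldots$ blanked. A node $c'$ *covers* a node $c$ of level $j$ if its level is at least $j$ and $L(c'|_j)=L(c)$. By Lemma 2.2(b), covering is a preorder.

The procedure *chooses* one node from each maximal class of this preorder. To every node $c$ it assigns a chosen node $\hat c$ that covers $c$, with $\hat c=c$ if $c$ is chosen. It then outputs the following simple DFMA $H$.

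- The number $\kappa$ of windows is the largest level of a node.
- The states are the chosen nodes, and the initial state is $\hat c_0$. A node is final if its state in $B$ is final.
- For a chosen node $c$ of level $j$, $\varrho_H(c)$ is the least free index, or $j+1$ if there is none.
- For $i\le\max\{j,\varrho_H(c)\}$, $\delta_H(c,i)=\widehat{c\cdot a_i}$. For larger $i$, $\delta_H(c,i)=c$.

LEMMA 3.3. $L(H)=L$.

PROOF. Put $\mathbf v_j=a_1\cdots a_j\sharp^{\kappa-j}$. We show by induction on $|w|$ that, for every node $c$ of level $j$ and every permutation $\pi$,
$$H\text{ accepts }w\text{ from }(\hat c,\pi\mathbf v_j)\iff w\in\pi L(c).\tag{1}$$
The lemma is the case $c=c_0$.

For strings of a given length, it suffices to prove (1) for chosen nodes. Indeed, let $\hat c$ have level $j'$. Only the values of $\pi$ on $\Sigma_j$ matter in (1), so we may assume that $\pi$ sends $a_{j+1},\ldots,a_{j'}$ outside $w$. By Lemma 2.2(a), the left side of (1) is unchanged if $\mathbf v_j$ is replaced by $\mathbf v_{j'}$. By (1) for $\hat c$, it is then equivalent to $w\in L(\pi\hat c)$. By Lemma 2.2(a) again, this is equivalent to $w\in\pi L(\hat c|_j)=\pi L(c)$.

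So let $c$ be chosen. By symmetry we may take $\pi$ to be the identity. The empty string is clear. Otherwise, let $a$ be the first symbol of $w$.

If $a=a_i$ with $i\le j$, then $H$ moves to $(\widehat{c\cdot a_i},\mathbf v_j)$, and the induction hypothesis applies.

If $a\notin\Sigma_j$, put $\sigma=(a\ a_{j+1})$, which is the identity when $a=a_{j+1}$. Then $L(c\cdot a)=\sigma L(c\cdot a_{j+1})$. There are two cases.

- If $\varrho_H(c)=j+1$, then $H$ moves to $(\widehat{c\cdot a_{j+1}},\sigma\mathbf v_{j+1})$.
- If $\varrho_H(c)=i\le j$, put $\sigma'=(a_i\ a_{j+1})$. Then $H$ moves to $(\widehat{c\cdot a_i},\sigma\sigma'\mathbf v_j)$. Since $i$ is free, $\sigma\sigma'L(c\cdot a_i)=L(c\cdot a)$.

In both cases the induction hypothesis gives (1). □

THEOREM 3.4. *For fixed $k$, the procedure $\mathcal{COMP}$ computes in polynomial time a simple DFMA $H$ accepting $L$ with the following property. If $L$ is accepted by a simple DFMA $A$ with $k'$ windows and $s$ states, then $H$ has at most $k'$ windows and at most $(k'-1)!\,s$ states.*

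PROOF. Every test in the procedure compares the languages of two configurations, so the time is polynomial. Lemma 3.2 gives $\kappa\le k'$.

For each chosen node $c$ of level $j$, fix a canonical string that reaches it, and run $A$ on that string. By Lemma 3.2, $A$ ends in some state $p(c)$ with $a_1,\ldots,a_j$ in distinct windows $z_1,\ldots,z_j$, and with all other windows blank. Extend this sequence to an ordering $z(c)$ of all $k'$ windows that begins with $\varrho(q_0)$. There are $(k'-1)!$ such orderings.

Suppose that chosen nodes $c$ and $c'$, of levels $j\le j'$, have $p(c)=p(c')$ and $z(c)=z(c')$. The corresponding configurations of $A$ accept $L(c)$ and $L(c')$. The first arises from the second by blanking $a_{j+1},\ldots,a_{j'}$. Lemma 2.2(b) gives $L(c'|_j)=L(c)$, so $c'$ covers $c$. Since $c$ is maximal and each class has one chosen node, $c=c'$. Thus $c\mapsto(p(c),z(c))$ is injective. □

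### 3.2. The algorithm $\mathcal{LEARN}$ and its correctness

The algorithm follows Sakamoto's plan of learning a DFA and lifting it. We give it in full because of the difficulty with his Theorem 3.13. What is new in the next theorem is the bound on the output.

THEOREM 3.5. *For every fixed $k$, there is a polynomial-time learner for simple DFMAs with at most $k$ windows such that, for a target with $s$ states:*

(a) *every equivalence query has $k$ windows and at most $(2k+2)^ks$ states;*

(b) *the output has the least possible number of windows and at most $(k-1)!\,s$ states.*

PROOF. Let $L$ be the target language and $\Sigma=\Sigma_{2k+1}$. We run Angluin's (1987) algorithm on $L\cap\Sigma^*$, which has a DFA with $n\le(2k+2)^ks$ states. That algorithm makes at most $n$ conjectures, each with at most $n$ states, in time polynomial in $n$ and the counterexample length. We show how to treat a conjecture $M$.

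Write $L_M(p)$ for the language of a state $p$ of $M$. Let $Q'$ be the set of states reachable by strings over $\Sigma_k$. Call $i\in[k]$ *good* for $p\in Q'$ if
$$L_M(p\cdot b)=(a_i\ b)L_M(p\cdot a_i)\quad\text{for all }b\in\Sigma\setminus\Sigma_k .$$

Suppose first that some $p\in Q'$ has no good index. Let $x\in\Sigma_k^*$ be a shortest string reaching $p$. For each $i$, we find $b\in\Sigma\setminus\Sigma_k$ and $y$ with $|y|\le n^2$ such that $M$ accepts exactly one of $xby$ and $xa_iy'$, where $y'=(a_i\ b)y$. After $x$, the window that the target would overwrite either holds some $a_i\in\Sigma_k$ or is blank. If it is blank, some $a_i\in\Sigma_k$ is not held. For this $i$, Lemma 2.2(c) shows that $L$ contains both strings or neither. So $2k$ membership queries yield a counterexample to $M$.

Otherwise, let $\varrho(p)$ be a good index for each $p\in Q'$. Define a DFMA $G$ with state set $Q'$, with $\delta(p,i)=p\cdot a_i$, with the initial and final states of $M$, and with initial assignment $\mathbf u=a_1\cdots a_k$. On reading $b\in\Sigma\setminus\Sigma_k$, it moves from $(p,\mathbf u)$ to $(p\cdot a_i,(a_i\ b)\mathbf u)$, where $i=\varrho(p)$. Induction on the length of strings therefore gives $L(p,\mathbf u)\cap\Sigma^*=L_M(p)$ for all $p\in Q'$.

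Let $G_\sharp$ be $G$ with a blank initial assignment, and submit it as an equivalence query. If it is correct, output $\mathcal{COMP}(G_\sharp)$, which satisfies (b) by Theorem 3.4. If not, rename the counterexample so that it avoids $\Sigma_k$. It remains a counterexample, and by Lemma 2.2(a) it lies in $L\triangle L(G)$. Lemma 2.2(d) turns it into a counterexample to $M$ over $\Sigma$. □

## 4. Hardness of smaller factors

Fix $k\ge3$. Let $\Gamma$ be the group of permutations of $\{2,\ldots,k\}$, so that $|\Gamma|=(k-1)!$. Products denote composition of maps.

### 4.1. Link systems and their automata

We first isolate the problem of choosing the order in which the windows are filled.

DEFINITION 4.1. A *link system* consists of

- *sources* $1,\ldots,n$;
- *hubs* $1,\ldots,N$, with positive rational weights $\mu_h$ summing to $1$;
- *links* $(t_i,h_i,g_i)\in[n]\times[N]\times\Gamma$ for $i\in[J]$, such that every hub occurs in a link.

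A *$K$-placement* $z$ assigns to each source $t$ an injection $z_t:\{2,\ldots,k\}\to\{2,\ldots,K\}$. We put $z(h)=\{z_{t_i}g_i\mid h_i=h\}$. The hub $h$ is *full* if $z(h)\supseteq\{\zeta g\mid g\in\Gamma\}$ for some injection $\zeta$.

Given a link system and an integer $W\ge1$, put $\ell_h=N\lceil W\mu_h\rceil+h$. These numbers are distinct, and
$$NW\mu_h\le\ell_h\le NW\mu_h+2N.\tag{2}$$
For each link $i$, put
$$x_i=a_1^{t_i}\,a_2a_3\cdots a_k\,a_1^{\,i}\,a_2 .$$
Let $L$ consist of the images, under all permutations of $\Omega$, of the strings
$$x_ia_1^r\quad(r\ge0,\ \ell_{h_i}\mid r)\qquad\text{and}\qquad x_ia_1^r\,a_{g_i(2)}\cdots a_{g_i(k)}\quad(r\ge0).$$
An automaton for $L$ must store $a_2,\ldots,a_k$ when it knows the source but not yet the link.

LEMMA 4.2. *Put $P_0=2+n(k+J)+k!$.*

(a) *From a $k$-placement $z$ one can construct a simple DFMA for $L$ with $k$ windows and at most $P_0+\sum_h\ell_h|z(h)|$ states.*

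(b) *Let $C$ be a simple DFMA with $K$ windows that is consistent with $L$ over $\Sigma_{k+1}$. Then $K\ge k$, and for some $K$-placement the number of states of $C$ is at least*
$$\sum_h\ell_h+(|\Gamma|-1)\sum_{h\text{ full}}\ell_h .$$

PROOF. (a) After the prefix $a_1^t$, the automaton stores the $l$-th distinct symbol in window $z_t(l)$. Its states and transitions are listed below, and every transition not listed leads to a rejecting sink.

| State | $\varrho$ | Transitions |
|---|---|---|
| initial | $1$ | $1\to\mathrm{load}(1,1)$ |
| $\mathrm{load}(t,1)$ | $z_t(2)$ | $1\to\mathrm{load}(t+1,1)$ if $t<n$; $\ z_t(2)\to\mathrm{load}(t,2)$ |
| $\mathrm{load}(t,l)$, $2\le l<k$ | $z_t(l+1)$ | $z_t(l+1)\to\mathrm{load}(t,l+1)$ |
| $\mathrm{link}(t,i)$, $0\le i\le J$ | $z_t(3)$ | $1\to\mathrm{link}(t,i+1)$ if $i<J$; $\ z_t(2)\to\mathrm{hub}(h_i,z_tg_i,0)$ if $i\ge1$, $t_i=t$ |
| $\mathrm{hub}(h,\sigma,r)$, $\sigma\in z(h)$, $r\in\mathbb Z/\ell_h\mathbb Z$ | $\sigma(3)$ | $1\to\mathrm{hub}(h,\sigma,r+1)$; $\ \sigma(2)\to\mathrm{test}(\sigma,2)$ |
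| $\mathrm{test}(\sigma,l)$, $\sigma\in\Gamma$, $2\le l\le k$ | $1$ | $\sigma(l+1)\to\mathrm{test}(\sigma,l+1)$ if $l<k$ |

Here $\mathrm{load}(t,k)$ means $\mathrm{link}(t,0)$. The final states are the states $\mathrm{hub}(h,\sigma,0)$ and $\mathrm{test}(\sigma,k)$. In the last three rows all windows are occupied, and the transition for window $\varrho$ leads to the sink, so any new symbol is rejected. After $x_i$, the symbol $a_{g_i(l)}$ is in window $\sigma(l)$, where $\sigma=z_{t_i}g_i$. Hence the automaton accepts $L$. At most $P_0$ of its states are not hub states.

(b) Let $i$ be a link, and put $t=t_i$. The string $a_1^ta_2\cdots a_k$ has the accepted continuation $a_1^ia_2a_{g_i(2)}\cdots a_{g_i(k)}$. Replacing any $a_l\in\Sigma_k$ by $a_{k+1}$ in this continuation gives a rejected string, since strings of $L$ contain only $k$ distinct symbols. Therefore $C$ holds all of $a_1,\ldots,a_k$ after $a_1^ta_2\cdots a_k$, and $K\ge k$.

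In particular, $a_1$ is still in the window it first entered, which we may call window $1$. Let $z_t(l)$ be the window of $a_l$. For sources that occur in no link, define $z_t$ arbitrarily. Further input from $\Sigma_k$ leaves the assignment unchanged.

Let $p(i,r)$ be the state after $x_ia_1^r$, for $0\le r<\ell_{h_i}$. Following the transition for window $1$ exactly $r'$ times from $p(i,r)$ leads to a final state iff $\ell_{h_i}\mid r+r'$. So this state determines $\ell_{h_i}$, hence $h_i$, and also $r$. This gives $\ell_h$ separate groups of states for each hub $h$.

Now let $i$ and $i'$ be links of the same hub such that $\zeta=z_{t_i}g_i$ and $\zeta'=z_{t_{i'}}g_{i'}$ are different but have the same image. The sequence of windows $\zeta(2),\ldots,\zeta(k)$ leads from $p(i,r)$ to a final state. After $x_{i'}a_1^r$, these windows spell $a_2,\ldots,a_k$ in an order other than $a_{g_{i'}(2)}\cdots a_{g_{i'}(k)}$. So the same sequence leads from $p(i',r)$ to a non-final state, and $p(i,r)\ne p(i',r)$. Thus each group of a full hub contains at least $|\Gamma|$ states. □

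### 4.2. The reduction and its correctness

For $x\in X^R$ and $S\subseteq[R]$, let $\mathrm{Cube}(x,S)$ be the set of points that agree with $x$ outside $S$. The next lemma is a form of the "It Ain't Over Till It's Over" theorem of Mossel, O'Donnell and Oleszkiewicz (2010). We derive the form we need from Theorem 2.4.

LEMMA 4.3. *Let $X$ be a finite set, $\lambda\ge2$ an integer and $\gamma>0$. There are $\tau\in(0,1]$ and $\Delta$ such that the following holds for all $R$. Let $\varphi:X^R\to[0,1]$ have mean at least $\gamma$, with $I_i^{\le\Delta}(\varphi)<\tau$ for all $i$. Choose $x$ uniformly, and put each $i$ into $S$ independently with probability $1/\lambda$. Then $\varphi$ vanishes on all of $\mathrm{Cube}(x,S)$ with probability less than $\gamma$.*

PROOF. Define an operator $T$ on $X\times[\lambda]$. The probability of moving from $(\xi,j)$ to $(\xi',j')$ is

- $1/(\lambda|X|)$ if $j=j'=\lambda$;
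- $1/\lambda$ if $\xi=\xi'$ and $(j,j')\ne(\lambda,\lambda)$;
- $0$ otherwise.

This is a symmetric, irreducible Markov operator with positive diagonal. Take $\tau$ and $\Delta$ from Theorem 2.4.

A uniform point of $(X\times[\lambda])^R$ gives a pair $(x,S)$ with the required distribution, where $S$ is the set of coordinates whose second component is $\lambda$. Let $f=\varphi(x)$, and let $g$ indicate that $\varphi$ vanishes on $\mathrm{Cube}(x,S)$. A step of $T^{\otimes R}$ changes $x$ only inside $S$, so $\langle g,T^{\otimes R}f\rangle=0$. The influences of $f$ equal those of $\varphi$. Hence the mean of $g$ is less than $\gamma$. □

LEMMA 4.4. *Fix $d\in\{1,2\}$, $K\ge k$ and $\beta>0$. There is an $\eta>0$ such that, for each fixed $R$, a $d$-to-1 game can be transformed in polynomial time into a link system with the following properties.*

(a) *If the value is at least $1-\eta$, some $k$-placement has $\sum_h\mu_h|z(h)|\le d+\beta$.*

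(b) *If the value is at most $\eta$, then under every $K$-placement the full hubs have total weight at least $1-\beta$.*

PROOF. Choose an integer $\lambda\ge2$ with $|\Gamma|/\lambda\le\beta/2$. Put $\gamma=\min\{K^{1-k},\,\beta/(2|\Gamma|)\}$ and $X=\Gamma^d$, and take $\tau,\Delta$ from Lemma 4.3. Put
$$D=\lceil4/\tau\rceil,\qquad \Lambda=2d^2\Delta K^{k-1}/\tau .$$
Finally, choose $\eta$ so that $|\Gamma|D\eta\le\beta/2$ and $D^2\Lambda^2\eta\le\beta/2$.

For each edge $e$, fix a bijection $\iota_e:[dR]\to[R]\times[d]$ whose first component is $\theta_e$. For $x\in X^R=\Gamma^{[R]\times[d]}$, define $x^e\in\Gamma^{dR}$ by $(x^e)_j=x_{\iota_e(j)}$. For $y\in\Gamma^{dR}$ and $g\in\Gamma$, let $yg$ be the coordinatewise product. The link system is as follows.

- The sources are the pairs $(u,y)\in U\times\Gamma^{dR}$.
- The hubs are the tuples $(e_1,\ldots,e_D,x,S)$, where the edges $e_\nu=(u_\nu,v)$ share their endpoint $v\in V$, $x\in X^R$ and $S\subseteq[R]$.
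- The weight of a hub is its probability in the following experiment. Choose $v$ with probability proportional to its degree, choose $D$ independent uniform edges at $v$, and choose $(x,S)$ as in Lemma 4.3.
- There is a link $((u_\nu,y),h,g)$ whenever $h=(e_1,\ldots,e_D,x,S)$ and $yg=(x')^{e_\nu}$ for some $x'\in\mathrm{Cube}(x,S)$.

Since $D$, $R$ and $k$ are constants, the construction takes polynomial time. Allowing every $g$ in the links plays the role of folding in Bellare, Goldreich and Sudan (1998).

(a) Take a labeling that satisfies a fraction at least $1-\eta$ of the edges. Put $z_{(u,y)}=y_j$, where $j$ is the label of $u$. Each $e_\nu$ is uniformly distributed in $E$. So, with probability at least $1-D\eta-1/\lambda$, all $D$ edges of a hub are satisfied and the label $i$ of $v$ is outside $S$. For every link of such a hub,
$$z_{(u_\nu,y)}\,g=(yg)_j=x'_{\iota_{e_\nu}(j)}\in\{x_{i,1},\ldots,x_{i,d}\}.$$
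Hence $|z(h)|\le d$ for these hubs. Every hub has $|z(h)|\le|\Gamma|$, so the weighted sum is at most $d+|\Gamma|(D\eta+1/\lambda)\le d+\beta$.

(b) Fix a $K$-placement $z$. Below, $\zeta$ ranges over the injections $\{2,\ldots,k\}\to\{2,\ldots,K\}$, of which there are at most $K^{k-1}$. Put
$$Y_{u,\zeta}=\{yg\mid y\in\Gamma^{dR},\ g\in\Gamma,\ z_{(u,y)}\,g=\zeta\}.$$
For each $u$, these sets cover $\Gamma^{dR}$, and $Y_{u,\zeta g}=Y_{u,\zeta}\,g$.

Let $\mathrm{List}(u)$ be the set of $j\in[dR]$ such that $I_j^{\le d\Delta}(1_{Y_{u,\zeta}})\ge\tau/(2d)$ for some $\zeta$. Then $|\mathrm{List}(u)|\le\Lambda$. Say that two edges $e=(u,v)$ and $e'=(u',v)$ *collide* if $\theta_e(\mathrm{List}(u))$ meets $\theta_{e'}(\mathrm{List}(u'))$.

We first show that collisions are rare. Label each $u$ by a random element of its list. For each $v$, choose a random edge $e'=(u',v)$, and label $v$ by the image under $\theta_{e'}$ of a random element of $\mathrm{List}(u')$. Use an arbitrary label when a list is empty. The expected fraction of satisfied edges is at least $\Pr[e_1,e_2\text{ collide}]/\Lambda^2$, and it is at most $\eta$. So the probability that some two of $e_1,\ldots,e_D$ collide is at most $D^2\Lambda^2\eta\le\beta/2$.

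Now fix $e_1,\ldots,e_D$ such that no two of them collide. Define functions on $X^R$ by
$$\varphi_{\zeta,\nu}(x)=1_{Y_{u_\nu,\zeta}}(x^{e_\nu}),\qquad \varphi_\zeta=\frac1D\sum_{\nu=1}^D\varphi_{\zeta,\nu}.$$
We claim that $I_i^{\le\Delta}(\varphi_\zeta)<\tau$ for all $\zeta$ and $i$. Suppose not. By convexity, the average of $I_i^{\le\Delta}(\varphi_{\zeta,\nu})$ over $\nu$ is at least $\tau$. Each term is at most $1$, so at least $\tau D/2\ge2$ of the terms are at least $\tau/2$. For each such $\nu$, the bound for blocks of coordinates puts an element of $\theta_{e_\nu}^{-1}(i)$ into $\mathrm{List}(u_\nu)$. This gives a collision, and the claim follows.

Since $\sum_\zeta\varphi_\zeta\ge1$ everywhere, some $\varphi_\zeta$ has mean at least $K^{1-k}\ge\gamma$. Because $Y_{u,\zeta g}=Y_{u,\zeta}\,g$, every $\varphi_{\zeta g}$ with $g\in\Gamma$ has the same mean. By Lemma 4.3, with probability at least $1-|\Gamma|\gamma\ge1-\beta/2$ over $(x,S)$, none of these $|\Gamma|$ functions vanishes on all of $\mathrm{Cube}(x,S)$.

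Finally, suppose that $\varphi_{\zeta'}(x')>0$ for some $x'\in\mathrm{Cube}(x,S)$. Then $(x')^{e_\nu}=yg$ and $z_{(u_\nu,y)}\,g=\zeta'$ for some $\nu$, $y$ and $g$. So $((u_\nu,y),h,g)$ is a link of the hub $h=(e_1,\ldots,e_D,x,S)$, and $\zeta'\in z(h)$. Hence a random hub is full with probability at least $1-\beta$. □

### 4.3. The lower bounds

In this subsection, $k\ge3$, $K\ge k$ and $\epsilon>0$ are fixed, and
$$\alpha=\frac{(k-1)!}{2}-\epsilon,\qquad\text{or, if the Unique Games Conjecture holds,}\qquad\alpha=(k-1)!-\epsilon .$$
We assume $\alpha\ge1$, since a smaller factor is impossible anyway.

THEOREM 4.5. *Given a simple DFMA $B$ with $k$ windows and an integer $s$, it is NP-hard to distinguish the following cases.*

(Y) *Some simple DFMA with $k$ windows and at most $s$ states accepts $L(B)$.*

(N) *Every simple DFMA consistent with $L(B)$ over $\Sigma_{k+1}$ has size greater than $\alpha ks$. If it has at most $K$ windows, it also has more than $\alpha s$ states.*

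PROOF. Increasing $K$ only strengthens the claim, so assume $K\ge k!$. Use $\mathrm G(d)$ with $d=2$ for the first value of $\alpha$, and with $d=1$ for the second. Choose a rational $\beta>0$ with $|\Gamma|(1-\beta)>\alpha(d+2\beta)$, and apply Lemma 4.4. Put
$$W=\lceil(P_0+2|\Gamma|N^2)/\beta\rceil,\qquad s=\lfloor(d+2\beta)NW\rfloor .$$
Let $B$ be the automaton of Lemma 4.2(a) for the placement in which every $z_t$ is the identity. It is constructed in polynomial time.

Suppose that the game has value at least $1-\eta$. By (2) and Lemmas 4.2(a) and 4.4(a), some $k$-window automaton for $L(B)$ has at most
$$P_0+(d+\beta)NW+2|\Gamma|N^2\le(d+2\beta)NW$$
states. This is case (Y).

Suppose that the value is at most $\eta$, and let $C$ be consistent with $L(B)$ over $\Sigma_{k+1}$. If $C$ has at most $K$ windows, then by (2) and Lemmas 4.2(b) and 4.4(b) it has at least $|\Gamma|(1-\beta)NW>\alpha s$ states. It has at least $k$ windows, so its size exceeds $\alpha ks$. If $C$ has more than $K$ windows, it still has at least $NW$ states by Lemma 4.2(b). Its size is then at least $k!\,NW=k|\Gamma|NW>\alpha ks$. This is case (N). □

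Initial symbols do not help. If a DFMA accepts a language closed under permutations, then by Lemma 2.2(a) it accepts the same language after its initial assignment is blanked.

COROLLARY 4.6. *For fixed $k$, consider the problem of minimizing the number of states among the simple DFMAs with at most $k$ windows that are equivalent to a given one. It is solvable in polynomial time for $k\le2$ and is NP-hard for $k\ge3$. It can be approximated within $(k-1)!$ in polynomial time, and for $k\ge3$ it is NP-hard to approximate within $\alpha$.*

PROOF. Theorems 3.4 and 4.5 give everything except the unconditional NP-hardness for $k=3$. For this we reduce from Max-Cut. Take the vertices of a graph as sources and its $N$ edges as hubs of equal weight. Give the edge $h=\{u,v\}$ the links $(u,h,\mathrm{id})$ and $(v,h,(2\ 3))$. A $3$-placement is a cut, and $h$ is full exactly when it is not cut. If a maximum cut has $\omega$ edges, Lemma 4.2 shows that the least number of states lies between $W(2N-\omega)$ and $W(2N-\omega)+P_0+4N^2$. For $W>P_0+4N^2$, this number determines $\omega$. □

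For learners, the queries must be restricted in some way. With unboundedly many windows, an equivalence query can encode a coNP-hard question. With unboundedly many states, a learner can provoke long counterexamples and so enlarge its own time allowance. The learner of Theorem 3.5 does neither.

THEOREM 4.7. *Unless P = NP, no polynomial-time learner for simple DFMAs with $k$ windows has either of the following properties, where $s$ is the number of states of the target.*

(a) *All its hypotheses have at most $K$ windows and a number of states polynomial in $s$, and its output has at most $\alpha s$ states.*

(b) *All its hypotheses, including its output, have size at most $\alpha ks$, with any number of windows.*

PROOF. Given an instance $(B,s)$ of Theorem 4.5, we run the learner on $L(B)$ and answer membership queries by simulating $B$.

In case (a), Lemma 2.2(d), with $K$ in place of $k$, lets us answer every equivalence query in polynomial time. The counterexamples have length polynomial in the size of $B$, so the whole run takes polynomial time. The output has at most $\alpha s$ states in case (Y), and more in case (N).

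In case (b), we compare each hypothesis with $B$ only over $\Sigma_{k+1}$. A hypothesis with $K'$ windows has at most $(K'+1)^{k+1}$ assignments over this alphabet. So the comparison takes polynomial time and yields a counterexample of polynomial length if there is one. We stop at the first hypothesis that is consistent over $\Sigma_{k+1}$, which occurs at the latest with the output. Its size is at most $\alpha ks$ in case (Y), and larger in case (N). □

## 5. Concluding remarks

For a fixed number $k$ of windows, the output of a polynomial-time learner for simple DFMAs can be brought within a factor $(k-1)!$ of the target. Among the learners of Theorem 4.7(a), this is optimal up to a factor $2$ unless P = NP, and exactly optimal if the Unique Games Conjecture also holds. Thus Angluin's guarantee of a minimum hypothesis extends to two windows, and for these learners it fails from three windows on unless P = NP. The obstacle is computational, since it is present even when an automaton for the language is given.

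Two questions remain open. First, our lower bound on the number of states requires a bounded number of windows, and with unboundedly many windows we bound only the number of transitions. We do not know the best factor for states alone in that case. Second, the running times in Section 3 are polynomial only for fixed $k$. It would be interesting to know how fast the threshold grows when $k$ is allowed to grow with the number of states.
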